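\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\btau}{\boldsymbol{\tau}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\renewcommand{\thesection}{\Roman{section}}

\title{Mar\v{c}enko-Pastur laws for pure rank correlations\\ and orbits of finite groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bousseyroux \textit{et al.} (2025) find a second Mar\v{c}enko-Pastur law, at $p\asymp n^2$, in the Kendall matrix of $p$ independent continuous variables observed $n$ times. Each of Kendall's two laws comes from one irreducible representation of $S_n$. Here we consider, for the same data, all \emph{pure} rank correlation coefficients, namely those carried by a single irreducible representation $V_\lambda$. We determine exactly which of them obey the Mar\v{c}enko-Pastur law when $p\asymp\dim V_\lambda\to\infty$. The only obstruction is correlation with a $\pm1$ character of a Young subgroup of index $O(p)$. The law holds for every pure coefficient of shape $\lambda$ if and only if the sum of $\min(\text{arm},\text{leg})/\text{hook}$ over the boxes of $\lambda$ diverges, as it does for almost all Young diagrams. For irreducible representations of arbitrary finite groups, in the same scaling, we prove that random samples from every orbit obey the law if and only if no orbit of lines has size comparable to the dimension.
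\end{abstract}

\section{Introduction}

The Mar\v{c}enko-Pastur (MP) law \cite{MP} is the benchmark against which the spectrum of a large correlation matrix is usually read. It also governs the two classical rank correlations. Let $Y_q$ have the MP law with parameter $q$, and consider $p$ independent variables observed $n$ times, with $p/n\to q$. Then the eigenvalues of Spearman's matrix are distributed like $Y_q$ \cite{BZ}, and those of Kendall's matrix like $1/3+(2/3)Y_q$ \cite{BLR}. Bousseyroux, Espana and Smerlak \cite{BES} discovered that a second MP law appears in Kendall's matrix when $p$ is of order $n^2$.

Other work has treated the largest eigenvalue \cite{Bao}, ties \cite{DFH}, scale mixtures \cite{BBES} and consistent coefficients such as Hoeffding's $D$ \cite{DHY}. Benaych-Georges and Espana \cite{BE} introduced coefficients built on antisymmetric kernels of any order, and showed that from order three on, the spectrum collapses to a point when $p=O(n)$. Beyond the linear regime, MP-type laws are known for inner-product kernels \cite{DLMY} and for tensor powers of random vectors \cite{Y2,CM}. In these models the rows are explicit functions of $n$ variables, so one can compute moments or check criteria on quadratic forms such as those of \cite{BZ,Y1}.

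Kendall's tau has two laws because it is a convex combination of two coefficients \cite{Dan}, carried by irreducible representations of $S_n$ of dimensions $n-1$ and $\binom{n-1}{2}$ \cite{Mania}. Any rank coefficient that always produces a correlation matrix splits in this way into \emph{pure} coefficients. There is one for each unit vector in each irreducible representation, and the dimensions range from about $n$ to almost $\sqrt{n!}$. This raises the question of which pure coefficients have an MP law of their own. Theorem~\ref{th:main} answers it with a necessary and sufficient condition. For almost all representations the condition holds for every vector, so the law is forced by symmetry alone. Theorem~\ref{th:group} determines when the same is true for an arbitrary finite group. As an application, Corollary~\ref{cor} finds the MP laws of the higher-order Kendall coefficients.

The closest results on structured families of vectors are the numerical observations of \cite{HZG} and the limit theorems of \cite{Kun} for frames with uniformly small inner products. No such bound is available for a general orbit. Instead, we show that a failure of the MP law produces an approximate subgroup, and we apply the theorem of Breuillard, Green and Tao \cite{BGT}. For $S_n$ this leads to an approximate version of the classification of monomial irreducible characters by Djokovi\'c and Malzan \cite{DM}. Bounds on matrix coefficients that are uniform over finite groups appear, for a different problem, in \cite{Green}.

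\section{Main result}

\paragraph*{Rank Correlation Matrices.}
Let $\mathbf X=(x_{ki})$ be a $p\times n$ data matrix with independent rows, each made of i.i.d.\ variables with a continuous distribution function. Let $\sigma_k\in S_n$ sort row $k$, so that $x_{k\sigma_k(1)}<\dots<x_{k\sigma_k(n)}$. The $\sigma_k$ are independent and uniform. A statistic of rows $k$ and $l$ that uses only ranks, and does not depend on the labelling of the observations, is a function of $\sigma_k^{-1}\sigma_l$.

For a Young diagram $\lambda$ with $n$ boxes, let $V_\lambda$ be the corresponding irreducible representation of $S_n$, realized by real orthogonal matrices, and let $d_\lambda$ be its dimension.

\begin{definition}[Rank Correlation Matrix]
A \emph{rank correlation coefficient} is a real positive definite function $f$ on $S_n$ with $f(\mathrm{id})=1$. Its matrix is
\begin{equation}
\R:=\big(f(\sigma_k^{-1}\sigma_l)\big)_{k,l\le p}.
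\end{equation}
It is \emph{pure of shape $\lambda$} if $f(\sigma)=\langle v,\sigma v\rangle$ for a real unit vector $v\in V_\lambda$.
\end{definition}

Every coefficient has the form $\langle v,\sigma v\rangle$ in some orthogonal representation, and so is a convex combination of pure ones. We write $F^{\R}$ for the empirical spectral distribution (ESD) of $\R$, and $F^{\R}\Rightarrow Z$ for its weak convergence to the law of $Z$. All objects may depend on $n$.

\paragraph*{Limiting Spectral Distributions.}
The known laws for Kendall's matrix $\btau$ are the following.

\begin{theorem}[\cite{BLR,BES}]\label{th:old}
Let $q\in(0,\infty)$. If $p/n\to q$, then $F^{\btau}\Rightarrow\frac13+\frac23Y_q$ in probability. If $p/\binom n2\to q$, then $F^{\btau}\Rightarrow\frac13Y_q$ almost surely.
\end{theorem}

A \emph{Young subgroup} is a group $P=\prod_i\Sym(B_i)$, where the blocks $B_i$ form a set partition of $\{1,\dots,n\}$. Its one-dimensional characters $\chi$ are obtained by choosing the trivial or the sign character on each block. For $f$ pure of shape $\lambda$, set
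\begin{equation}\label{eq:Delta}
\Delta(f):=\frac{d_\lambda}{n!}\,\max_{P,\chi}\ \sum_{\sigma\in P}\chi(\sigma)f(\sigma).
\end{equation}
A box of $\lambda$ has an arm $a$ (the number of boxes to its right), a leg $\ell$ (the number below it) and a hook length $h=a+\ell+1$. Set
\begin{equation}
\beta(\lambda):=\sum_{\text{boxes of }\lambda}\frac{\min(a,\ell)}{h}.
\end{equation}

\begin{theorem}\label{th:main}
Suppose that $d_\lambda\to\infty$ and $p/d_\lambda\to q\in(0,\infty)$ as $n\to\infty$.
\begin{enumerate}
\item[(a)] For a sequence of pure coefficients $f$ of shape $\lambda$, we have $F^{\R}\Rightarrow Y_q$ in probability if and only if $\Delta(f)\to0$. The convergence is then almost sure.
\item[(b)] This convergence holds for every sequence of pure coefficients of shape $\lambda$ if and only if $\beta(\lambda)\to\infty$.
\end{enumerate}
\end{theorem}

Now let $G$ be any finite group and $V$ an irreducible complex unitary representation of dimension $d$. Define
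\begin{equation}
\kappa(V):=\frac1d\,\min_{v\ne0}\ \#\{\mathbb C\,gv:\ g\in G\}.
\end{equation}
Every nonzero orbit spans $V$, so $\kappa(V)\ge1$, with equality exactly when $V$ is monomial.

\begin{theorem}\label{th:group}
Consider a sequence of such pairs $(G,V)$ with $d\to\infty$, and let $p/d\to q\in(0,\infty)$. Let $\R=(\langle u_k,u_l\rangle)_{k,l\le p}$ be the Gram matrix of i.i.d.\ unit vectors of $V$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\kappa(V)\to\infty$.
\item[(ii)] $F^{\R}\Rightarrow Y_q$ in probability whenever the law of the $u_k$ is $G$-invariant.
\item[(iii)] $F^{\R}\Rightarrow Y_q$ in probability whenever the $u_k$ are uniform on a single orbit.
\end{enumerate}
\end{theorem}

To see what can go wrong, take the coefficient that only records whether two variables reach their maximum at the same observation. After centering and scaling it is pure, with $d_\lambda=n-1$. Its matrix has at most $n$ distinct rows. For $p\sim qn$ a positive fraction of the rows are therefore repeated, whereas $Y_q$ has no atom at zero when $q\le1$. Theorem~\ref{th:group} says that if no orbit suffers from this kind of repetition, then no orbit fails for any other reason. Theorem~\ref{th:main} says that, for $S_n$, a vector fails only if it overlaps a vector that suffers from it, and it identifies those vectors.

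Two limitations should be kept in mind. The proof gives no rate of convergence, because the theorem of \cite{BGT} is ineffective. Also, the classification concerns pure coefficients. It applies to a convex combination of boundedly many of them when all but one have dimensions far from $p$. Indeed, for a pure component $\R_j$ of dimension $d_j$, Eq.~\eqref{eq:schur} below gives
\begin{equation}\label{eq:scales}
\operatorname{rank}\R_j\le d_j,\qquad \frac1p\,\E\|\R_j-\mathbf I\|_F^2=\frac{p-1}{d_j}.
\end{equation}
By \cite[Theorem A.43 and Corollary A.41]{BS}, the limit of the ESD in probability is unchanged if we replace $\R_j$ by $0$ when $d_j=o(p)$, and by $\mathbf I$ when $p=o(d_j)$.

Section III proves both theorems, with three propositions deferred to the appendices. Section IV gives examples. The results that we quote are stated as (R1)--(R7) in Appendix~\ref{app:A}.

\section{Proof of Theorems \ref{th:main} and \ref{th:group}}

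We work with a general pair $(G,V)$, a unit vector $v$ and $f(g)=\langle v,gv\rangle$. Theorem~\ref{th:main} corresponds to $G=S_n$ and $u_k=\sigma_kv$. We write $\E_B$ for the average over a set $B$. Schur's lemma gives
\begin{equation}\label{eq:schur}
\E_{g\in G}\,(gv)(gv)^*=\frac{\mathbf I}{d},\qquad \sum_{g\in G}|f(g)|^2=N:=\frac{|G|}{d}.
\end{equation}
For $V_\lambda$, the number $N=N_\lambda$ is the product of the hook lengths.

We use two elementary facts repeatedly. First, let $K'\le K$ be finite groups, $U$ an irreducible representation of $K$, and $U'\subseteq U$ an irreducible subrepresentation of $K'$. The translates of $U'$ span $U$, so
\begin{equation}\label{eq:mono}
|K'|/\dim U'\le |K|/\dim U.
\end{equation}
In particular, a subgroup of $G$ that stabilizes a line of $V$ has order at most $N$.

Second, for $\|w\|\le1$ and $B\subseteq G$, the matrix $T_B(w):=\E_{g\in B}(gw)(gw)^*$ is positive semidefinite with trace at most $1$. When $B=K$ is a subgroup, $T_K(w)$ is the Hilbert-Schmidt projection of $ww^*$ onto the matrices commuting with $K$. If $w\ne0$, its top eigenspace therefore contains a $K$-irreducible subspace $U$, and
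\begin{equation}\label{eq:top}
\|T_K(w)\|\le1/\dim U.
\end{equation}
It also follows that $\E_K|f|^2=\tr T_K(v)^2$ does not decrease when $K$ is replaced by a subgroup.

\paragraph*{Reduction to a Fourth Moment.}
Define
\[
Q(v):=\frac1N\sum_{g\in G}|f(g)|^4\in(0,1].
\]
The probabilistic input is a variant of the usual cavity argument, proved in Appendix~\ref{app:B}.

\begin{proposition}\label{pr:1}
Let $d\to\infty$ and $p/d\to q\in(0,\infty)$. Let the $u_k$ be i.i.d.\ copies of $gv$, where $g$ is uniform on $G$ and the unit vector $v$ is independent of $g$. If $\E\,Q(v)\to0$, then $F^{\R}\Rightarrow Y_q$ in probability, and almost surely if $p/\log n\to\infty$. If $v$ is deterministic and $F^{\R}\Rightarrow Y_q$ in probability, then $Q(v)\to0$.
\end{proposition}

\paragraph*{An Inverse Theorem.}
The main step is to find out what makes $Q(v)$ large. In this section and in Appendix~\ref{app:C}, the constants in $\lesssim$, $\gtrsim$ and $O(1)$ depend only on $\varepsilon$.

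\begin{proposition}\label{pr:2}
If $Q(v)\ge\varepsilon$, there are subgroups $H\trianglelefteq L\le G$ such that:
\begin{enumerate}
\item[(i)] $L$ stabilizes a line of $V$, and $|L|\gtrsim N$;
\item[(ii)] $L/H$ has a subnormal series of length $O(1)$ with cyclic factors;
\item[(iii)] $\E_H|f|^2\gtrsim1$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: an approximate subgroup.} Let $A=\{g:|f(g)|^2\ge\varepsilon/2\}$, so that $A=A^{-1}$. By \eqref{eq:schur}, the complement of $A$ contributes at most $\varepsilon N/2$ to $\sum|f|^4$, and
\[
\varepsilon N/2\le|A|\le2N/\varepsilon.
\]
Every nonempty $B\subseteq A$ satisfies
\begin{equation}\label{eq:pos}
\E_{a,b\in B}|f(a^{-1}b)|^2=\tr T_B(v)^2\ge\langle v,T_B(v)v\rangle^2\ge\varepsilon^2/4.
\end{equation}
Let $r(g)$ count the pairs $(a,b)\in A\times A$ with $a^{-1}b=g$. By \eqref{eq:pos} and Cauchy-Schwarz,
\[
\big(\varepsilon^2|A|^2/4\big)^2\le\Big(\sum_g r(g)|f(g)|^2\Big)^2\le N\sum_g r(g)^2.
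\]
Hence $\sum r(g)^2\gtrsim|A|^3$. By (R1), there is an $O(1)$-approximate group $A_0$ with $|A_0|\lesssim N$ and $|A\cap xA_0|\gtrsim N$ for some $x$. Let $H_1\trianglelefteq\Gamma$ be the subgroups that (R2) attaches to $A_0$.

Since $O(1)$ left cosets of $\Gamma$ cover $xA_0$, some $B\subseteq A\cap xA_0$ with $|B|\gtrsim N$ lies in a single one. Put $\mathcal E=B^{-1}BH_1$. This is a union of cosets of $H_1$ contained in $\Gamma\cap A_0^6$. An element can be written as $a^{-1}b$ with $a,b\in B$ in at most $|B|$ ways, so \eqref{eq:pos} gives
\begin{equation}\label{eq:E}
|\mathcal E|\lesssim N,\qquad\sum_{g\in\mathcal E}|f(g)|^2\ge\varepsilon^2|B|/4\gtrsim N.
\end{equation}

\emph{Step 2: only small representations of $H_1$ matter.} For $\|w\|\le1$ and $y\in G$,
\begin{equation}\label{eq:coset}
\E_{h\in H_1}|\langle w,yhw\rangle|^2=\langle y^{-1}w,T_{H_1}(w)\,y^{-1}w\rangle\le\|T_{H_1}(w)\|.
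\end{equation}
Taking $w=v$ and using \eqref{eq:E}, we get $\|T_{H_1}(v)\|\gtrsim1$, and therefore
\begin{equation}\label{eq:H1}
\E_{H_1}|f|^2=\tr T_{H_1}(v)^2\gtrsim1.
\end{equation}
Given $D$, let $V'$ be the sum of the $H_1$-irreducible subspaces of dimension at most $D$, and let $V''$ be its orthogonal complement. Both are stable under $\Gamma$, because $H_1$ is normal in $\Gamma$. Write $v=v'+v''$ accordingly. On $\Gamma$ we have $f=f'+f''$, where $f'(g)=\langle v',gv'\rangle$ and $f''(g)=\langle v'',gv''\rangle$.

By \eqref{eq:top} and \eqref{eq:coset}, $\sum_{\mathcal E}|f''|^2\le|\mathcal E|/D$. In view of \eqref{eq:E}, we can fix $D=O(1)$ so that $\sum_{\mathcal E}|f'|^2\gtrsim N$. Applying \eqref{eq:top} to $\Gamma$ and $v'$, we find a $\Gamma$-irreducible subspace $U\subseteq V'$ with
\[
N\lesssim\sum_{g\in\Gamma}|f'(g)|^2\le|\Gamma|\,\|T_\Gamma(v')\|\le\frac{|\Gamma|}{\dim U}.
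\]

\emph{Step 3: a stable line.} The quotient $\Gamma/H_1$ is nilpotent. By (R3), $U$ is induced from a representation $U_1\subseteq U$ of a subgroup $\Gamma_1\supseteq H_1$, with $U_1$ irreducible under $H_1$. Since $U_1\subseteq V'$, we have $\dim U_1\le D$. Moreover
\[
|\Gamma_1|=|\Gamma|\dim U_1/\dim U\gtrsim N.
\]
By (R4), a subgroup $L$ of index $O(1)$ in $\Gamma_1$ acts on $U_1$ by commuting unitary maps. It stabilizes a line, which proves (i). Set $H=H_1\cap L$. Then (iii) follows from \eqref{eq:H1}, as $H\le H_1$.

Finally, the lower central series of $\Gamma/H_1$ has $O(1)$ factors, each abelian with $O(1)$ generators. It refines to a series of length $O(1)$ with cyclic factors. This property passes to subgroups, and $L/H$ embeds in $\Gamma/H_1$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:group}]
If some $v$ has $Q(v)\ge\varepsilon$, the line in Proposition~\ref{pr:2} has an orbit of size at most $|G|/|L|\lesssim d$. So (i) implies $\sup_vQ(v)\to0$. A vector $u$ with invariant law is distributed like $gu$, so Proposition~\ref{pr:1} gives (ii), of which (iii) is a special case.

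Assume (iii), and let $v$ span a line with the smallest orbit. The stabilizer of this line has order $N/\kappa(V)$, and $|f|=1$ on it. Thus $Q(v)\ge1/\kappa(V)$, and Proposition~\ref{pr:1} gives (i).
\end{proof}

\paragraph*{The Symmetric Group.}
For $S_n$, the subgroups $L$ of Proposition~\ref{pr:2} are Young subgroups up to bounded index, and we can estimate how large these can be. The next two propositions are proved in Appendices~\ref{app:C} and~\ref{app:D}.

\begin{proposition}\label{pr:3}
Suppose that $L\le S_n$ stabilizes a complex line of $V_\lambda$ and that $|L|\ge\varepsilon N_\lambda$. Then there is a possibly empty family of disjoint sets $B_j$, each of size at least $5$, such that $P_0=\prod_j\Alt(B_j)$ and $P=\prod_j\Sym(B_j)$ satisfy
\[
P_0\le L,\qquad[L:L\cap P]=O(1),\qquad[P:L\cap P]=O(1).
\]
\end{proposition}

\begin{proposition}\label{pr:4}
Let $M_\lambda$ be the largest order of a Young subgroup that stabilizes a line of $V_\lambda$. Then
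$e^{-9\beta(\lambda)}\le M_\lambda/N_\lambda\le e^{-\beta(\lambda)}$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\Pi_{P,\chi}$ be the orthogonal projection onto the vectors on which $P$ acts by $\chi$. Eq.~\eqref{eq:Delta} reads
\begin{equation}\label{eq:Delta2}
\Delta(f)=\max_{P,\chi}\ \frac{|P|}{N_\lambda}\,\|\Pi_{P,\chi}v\|^2.
\end{equation}
A maximizing $P$ stabilizes a line, so $|P|\le N_\lambda$. H\"older's inequality then gives
\[
N_\lambda Q(v)\ge\sum_P|f|^4\ge|P|^{-3}\Big(\sum_P|f|\Big)^4\ge N_\lambda\,\Delta(f)^4.
\]

Conversely, suppose that $Q(v)\ge\varepsilon$. We show that $\Delta(f)\gtrsim1$. Take $H\trianglelefteq L$ from Proposition~\ref{pr:2}, and then $P_0\le P$ from Proposition~\ref{pr:3}, so that $|P|\gtrsim N_\lambda$. Since $P_0$ is perfect and $L/H$ is solvable, $P_0\le H$. Hence $(L\cap P)/(H\cap P)$ is an elementary abelian $2$-group. It embeds in $L/H$, so its order is $O(1)$ by Proposition~\ref{pr:2}(ii). Thus $[P:H\cap P]=O(1)$, and
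\[
\|T_P(v)\|\ge\tr T_P(v)^2=\E_P|f|^2\gtrsim\E_{H\cap P}|f|^2\ge\E_H|f|^2\gtrsim1.
\]
Let $U$ be a $P$-irreducible subspace of the top eigenspace of $T_P(v)$, with orthogonal projection $\Pi_U$. Then $\dim U=O(1)$ and $\|\Pi_Uv\|^2=\tr(\Pi_UT_P(v))\gtrsim1$.

Write $U=\bigotimes_jU_j$, with $U_j$ irreducible for $\Sym(B_j)$. Each $U_j$ has dimension $1$ or at least $|B_j|-1$. So the blocks with $\dim U_j>1$ are bounded in number and in size. Breaking them into singletons gives a Young subgroup $P'$ of index $O(1)$ in $P$, which acts on $U$ by a one-dimensional character. By \eqref{eq:Delta2}, $\Delta(f)\gtrsim1$.

We have shown that $Q(v)\to0$ if and only if $\Delta(f)\to0$. Since $d_\lambda\ge n-1$ for large $n$, part (a) follows from Proposition~\ref{pr:1}. The projections $\Pi_{P,\chi}$ are real, so the maximum of $\Delta(f)$ over pure coefficients of shape $\lambda$ is $M_\lambda/N_\lambda$. Part (b) now follows from Proposition~\ref{pr:4}.
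\end{proof}

\section{Examples}

\paragraph*{Young Diagrams.}
Let $\lambda_1$ and $\lambda_1'$ be the lengths of the first row and column. At most $\lambda_1+\lambda_1'$ boxes have $\min(a,\ell)=0$, and every hook length is at most $\lambda_1+\lambda_1'$. Therefore
\[
\beta(\lambda)\ge\frac{n}{\lambda_1+\lambda_1'}-1.
\]
So all pure coefficients obey the MP law as soon as $\lambda_1+\lambda_1'=o(n)$. This covers all but a vanishing fraction of the diagrams with $n$ boxes \cite{EL}.

A large dimension is not enough. For two rows, $\beta((n-m,m))=\log\frac{n}{n-2m+1}+O(1)$, so the law holds for all vectors exactly when $m/n\to1/2$.

The shape $(n-1,1)$ gives the linear rank statistics with centered scores $v_1,\dots,v_n$. In \eqref{eq:Delta2}, the stabilizer of the point $i$ contributes $v_i^2$, and all other Young subgroups contribute $O(1/n)$. The criterion becomes $\max_iv_i^2\to0$, which is Noether's condition from the combinatorial central limit theorem \cite{Noe}.

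\paragraph*{Kendall's Tau of Higher Order.}
For $S\subseteq\{1,\dots,n\}$, let $\phi_k(S)=\prod_{i<j,\ i,j\in S}\operatorname{sign}(x_{kj}-x_{ki})$. Following \cite[Remark 2.5]{BE}, define
\[
\btau^{(r)}_{kl}:=\binom nr^{-1}\sum_{|S|=r}\phi_k(S)\phi_l(S).
\]
This is Kendall's tau for $r=2$, and the circular rank correlation of Fisher and Lee \cite{FL} for $r=3$. The next result contains Theorem~\ref{th:old} and allows $p$ to be exponential in $n$.

\begin{corollary}\label{cor}
Let $q\in(0,\infty)$. The following limits hold almost surely.
\begin{enumerate}
\item[(a)] If $r=r(n)$ is odd, $3\le r\le n/2$ and $p/\binom{n-1}{r-1}\to q$, then $F^{\btau^{(r)}}\Rightarrow Y_q$.
\item[(b)] Let $r\ge2$ be even and fixed. If $p/\binom{n}{r-1}\to q$, then $F^{\btau^{(r)}}\Rightarrow\frac1{r+1}+\frac r{r+1}Y_q$. If $p/\binom nr\to q$, then $F^{\btau^{(r)}}\Rightarrow\frac1{r+1}Y_q$.
\end{enumerate}
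\end{corollary}

\begin{proof}
Let $(e_S)$ be the standard basis of $\bigwedge^r\mathbb R^n$ and $w_r=\binom nr^{-1/2}\sum_Se_S$. Then $\btau^{(r)}_{kl}=\langle\sigma_kw_r,\sigma_lw_r\rangle$. With $W=w_1^\perp$, we have
\[
\textstyle\bigwedge^r\mathbb R^n=\bigwedge^rW\ \oplus\ \big(w_1\wedge\bigwedge^{r-1}W\big),
\]
and both summands are irreducible. The equivariant map $w\mapsto w_1\wedge w$ is isometric on the first and zero on the second. Each coordinate of $w_1\wedge w_r$ is proportional to $\sum_{i=0}^r(-1)^i$. For odd $r$ this vanishes, so $\btau^{(r)}$ is pure of dimension $d=\binom{n-1}{r-1}$. For even $r$ we get $w_1\wedge w_r=\sqrt\theta\,w_{r+1}$ with $\theta=\frac{n-r}{n(r+1)}\le\frac13$. Hence
\begin{equation}\label{eq:split}
\btau^{(r)}=\theta\,\btau^{(r+1)}+(1-\theta)\,\boldsymbol\rho^{(r)},
\end{equation}
where $\boldsymbol\rho^{(r)}$ is pure of dimension $d=\binom{n-1}{r-1}$.

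We check that $\Delta\to0$ for the component of dimension $d$, in either parity. This component has weight at least $2/3$. So it suffices to show that, for each fixed $\delta>0$, $\|\Pi_{P,\chi}w_r\|\to0$ uniformly over $\chi$ and over $P$ of index at most $d/\delta$.

Let $B$ be the largest block of $P$. From $n!/|B|^n\le[S_n:P]\le2^n/\delta$ we get $|B|\ge n/6$ for large $n$. A transposition inside $S$ negates $e_S$, and one outside $S$ fixes it. So the coordinate $S$ of $\Pi_{P,\chi}w_r$ vanishes if $|B\cap S|\ge2$ and $|B\setminus S|\ge2$. Every coordinate has modulus at most $\binom nr^{-1/2}$. For a uniform $r$-set $S$, this gives
\[
\|\Pi_{P,\chi}w_r\|^2\le\mathbb P(|B\cap S|\le1)+\mathbb P(|B\setminus S|\le1).
\]
The last term is at most $|B|2^{1-|B|}$. For the first, we pass to subsequences. If $r\to\infty$, it tends to zero by Chebyshev's inequality, since $|B\cap S|$ has mean at least $r/6$ and variance at most its mean. If $r$ is bounded, then $\binom n{|B|}\le n^r/\delta$ forces $n-|B|$ to be bounded, and $S\subseteq B$ with probability tending to one.

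Theorem~\ref{th:main} now gives (a), and also the MP law for $\boldsymbol\rho^{(r)}$. Part (b) follows in probability from \eqref{eq:split} and \eqref{eq:scales}, and almost surely from \eqref{eq:conc} below.
\end{proof}

\appendix
\section{Reminders}\label{app:A}

The variable $Y_q$ has density $\sqrt{(y_+-y)(y-y_-)}/(2\pi qy)$ between $y_\pm=(1\pm\sqrt q)^2$, and an atom of mass $(1-1/q)_+$ at zero. Its fourth moment is $1+6q+6q^2+q^3$. For $t>0$, the number $s=\E(Y_q+t)^{-1}$ is the only nonnegative root of
\begin{equation}\label{eq:MP}
s\,(t+1-q+qts)=1.
\end{equation}
See \cite[Chapter 3]{BS}.

A \emph{$K$-approximate group} is a finite symmetric subset $A_0$ of a group, containing the identity, such that $K$ left translates of $A_0$ cover $A_0^2$. In particular $|A_0^6|\le K^5|A_0|$.

\begin{enumerate}
\item[(R1)] (Balog-Szemer\'edi-Gowers theorem; \cite[Theorems 5.2 and 4.6]{Tao}.) Suppose that $a_1a_2=a_3a_4$ has at least $|A|^3/K$ solutions in a finite subset $A$ of a group. Then there are a $K'$-approximate group $A_0$ and an element $x$ with $|A_0|\le K'|A|$ and $|A\cap xA_0|\ge|A|/K'$, where $K'$ depends only on $K$.

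\item[(R2)] (\cite[Theorem 1.6]{BGT}.) For a $K$-approximate group $A_0\subseteq G$, there are subgroups $H_1\trianglelefteq\Gamma\le G$ with the following properties: $H_1\subseteq A_0^4$; the set $A_0$ is covered by $O_K(1)$ left cosets of $\Gamma$; and $\Gamma/H_1$ is nilpotent of step $O_K(1)$ with $O_K(1)$ generators.

\item[(R3)] (\cite[Theorem 6.22]{Isaacs}.) Let $\Gamma$ be finite and $H_1\trianglelefteq\Gamma$, with $\Gamma/H_1$ nilpotent. Every irreducible representation of $\Gamma$ is induced from a representation of a subgroup $\Gamma_1\supseteq H_1$ whose restriction to $H_1$ is irreducible.

\item[(R4)] (Jordan; \cite[Theorem 14.12]{Isaacs}.) A finite subgroup of $GL_D(\mathbb C)$ has an abelian subgroup of index bounded in terms of $D$.

\item[(R5)] (\cite{PS}.) A primitive group of degree $s$ that does not contain the alternating group has order less than $4^s$.

\item[(R6)] (\cite{VK}.) There is $c>0$ such that $d_\nu\le e^{-c\sqrt m}\sqrt{m!}$ for all large $m$ and all diagrams $\nu$ with $m$ boxes.

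\item[(R7)] (Pieri's rule; \cite{FH}.) The representation $V_\lambda$ contains the one-dimensional character $\chi$ of $S_{\alpha_1}\times\dots\times S_{\alpha_r}$ if and only if $\lambda$ can be built by successively adding strips of sizes $\alpha_1,\dots,\alpha_r$. The strip is horizontal where $\chi$ is trivial and vertical where it is the sign. The factors may be taken in any order.
\end{enumerate}

\section{Proof of Proposition \ref{pr:1}}\label{app:B}

\emph{Sufficiency.} We follow the cavity method of \cite{BZ,Y1}, with Schur's lemma identifying the mean resolvent. For a unit vector $w$, let $\mathbf A_w=\E_g[(gw)(gw)^*]^{\otimes2}$, so that $\tr\mathbf A_w^2=Q(w)/d\le1/d$. By Cauchy-Schwarz,
\begin{equation}\label{eq:four}
\E_g|\langle w,gv\rangle|^4=\tr(\mathbf A_w\mathbf A_v)\le\sqrt{Q(v)}/d.
\end{equation}
Fix $t>0$ and let $\mathbf S=\sum_ku_ku_k^*$, which has the same nonzero eigenvalues as $\R$. For $l\ge2$, set
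\[
\mathbf C=(t+\mathbf S-u_1u_1^*)^{-1},\qquad\mathbf C_l=(t+\mathbf S-u_1u_1^*-u_lu_l^*)^{-1},\qquad Z=u_1^*\mathbf Cu_1.
\]
The Schur complement formula gives
\[
s:=\frac1p\,\E\tr(\R+t)^{-1}=\E\,\frac1{t(1+Z)}.
\]
The matrix $\E\mathbf C$ commutes with $G$, so it equals $m\mathbf I$ for a scalar $m$, and $\E[Z\mid u_1]=m$. Adding a positive rank-one term changes the trace of these resolvents by at most $1/t$. Since $\tr(\mathbf S+t)^{-1}=\tr(\R+t)^{-1}+(d-p)/t$, we get $tm=1-q+qts+o(1)$.

The Sherman-Morrison formula gives $|Z-u_1^*\mathbf C_lu_1|\le|\langle\mathbf C_lu_1,u_l\rangle|^2$. The vector $\mathbf C_lu_1$ is independent of $u_l$ and has norm at most $1/t$. The Efron-Stein inequality, applied conditionally on $u_1$, and \eqref{eq:four} yield
\[
\E(Z-m)^2\le\sum_{l\ge2}\E|\langle\mathbf C_lu_1,u_l\rangle|^4\le\frac{p}{dt^4}\,\E\sqrt{Q(v)}\longrightarrow0.
\]
Hence $s(t+tm)\to1$. Every limit point of $s$ solves \eqref{eq:MP}, so $s\to\E(Y_q+t)^{-1}$.

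For the Gram matrix of any independent vectors, changing one vector moves $\tr(\R+t)^{-1}$ by at most $1/t$. McDiarmid's inequality gives
\begin{equation}\label{eq:conc}
\mathbb P\big(|p^{-1}\tr(\R+t)^{-1}-s|>\eta\big)\le2e^{-2\eta^2t^2p}.
\end{equation}
Convergence of these transforms at all rational $t>0$ implies weak convergence. This proves convergence in probability, and almost sure convergence follows from the Borel-Cantelli lemma when $p/\log n\to\infty$.

\emph{Necessity.} Let $\Pi_k=u_ku_k^*$. Since $\E e^{\Pi_k}=(1+(e-1)/d)\mathbf I$, iterating the Golden-Thompson inequality as in \cite{AW} gives $\E\tr e^{\mathbf S}\le de^{2p/d}$. So $p^{-1}\E\tr\R^5$ is bounded. By uniform integrability, $F^{\R}\Rightarrow Y_q$ in probability implies $p^{-1}\E\tr\R^4\to\E Y_q^4$.

Expand $\tr\R^4=\sum\tr(\Pi_{k_1}\Pi_{k_2}\Pi_{k_3}\Pi_{k_4})$ according to which indices coincide. A noncrossing pattern with $b$ distinct indices has expectation $d^{1-b}$, because $\Pi_k^2=\Pi_k$ and $\E\Pi_k=\mathbf I/d$. The single crossing pattern has expectation $Q(v)/d$. Therefore
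\[
p^{-1}\E\tr\R^4=1+6q+6q^2+q^3+q\,Q(v)+o(1),
\]
and $Q(v)\to0$. \qed

\section{Proof of Proposition \ref{pr:3}}\label{app:C}

Put $s_0=2500$. The first lemma will show that large alternating subgroups of $L$ cover all but boundedly many points. The second will show that $L$ can hardly permute them.

\begin{lemma}\label{lem:order}
If $L\le S_m$ contains no $\Alt(B)$ with $|B|\ge s_0$, then $|L|\le C\sqrt{(m+1)!}$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
On each orbit with more than one point, choose a system of imprimitivity whose blocks are minimal among blocks of size at least two. If the action is primitive, this is the orbit itself. Call these blocks \emph{cells}. The stabilizer of a cell acts primitively on it. Let $b_s$ be the number of cells of size $s$, and let $K$ be the kernel of the action of $L$ on the set of cells. Then $|L|\le|K|\prod_sb_s!$.

For a cell $B$, let $K^B$ be the group that $K$ induces on $B$, and let $K_B$ be the kernel of $K\to K^B$. Call $B$ \emph{giant} if $|B|\ge s_0$ and $K^B\supseteq\Alt(B)$. Suppose that $|B|\ge s_0$ and $B$ is not giant. The group $K^B$ is normal in a primitive group, and it is trivial if that group contains $\Alt(B)$. By (R5), $|K^B|\le4^{|B|}\le\sqrt{|B|!}$ in either case.

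We claim that each giant $B$ has another cell $B'$ with $K_{B'}\le K_B$. The argument is the one behind Scott's lemma \cite{Scott}. If the claim fails, the image in $K^B$ of each $K_{B'}$ with $B'\ne B$ is a nontrivial normal subgroup, and so contains $\Alt(B)$. If two normal subgroups of $K$ have images containing $\Alt(B)$, then so does their commutator, and hence their intersection. Thus $\bigcap_{B'\ne B}K_{B'}$ induces at least $\Alt(B)$ on $B$. This subgroup is supported on $B$, which contradicts the hypothesis.

If the cell $B'$ in the claim is giant, then $K^B$ is a nonabelian quotient of $K^{B'}$, which forces $K_{B'}=K_B$. Group the giant cells into classes with equal kernels. Cells in one class have equal size. Keep all non-giant cells, and one cell from each class with at least two members. By the claim, $K$ acts faithfully on the union of the cells kept. Hence
\[
|L|\le\prod_{2\le s<s_0}s!^{\,b_s}\,b_s!\ \prod_{s\ge s_0}s!^{\,b_s/2}\,b_s!.
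\]
We bound the factors in turn.
\begin{itemize}
\item For $s=2$, we have $2^bb!\le\sqrt{(2b+1)!}$.
\item For $3\le s<s_0$, the inequality $(sb)!\ge b!^3$ gives $s!^bb!/\sqrt{(sb)!}\le s!^b/\sqrt{b!}$, which is bounded in $b$.
\item For $s\ge s_0$, we have $(sb)!/s!^b=\prod_{i\le b}\binom{is}{s}\ge b!^s$, so $s!^{b/2}b!\le\sqrt{(sb)!}$.
\end{itemize}
Multiplying these bounds and using $\sum_ssb_s\le m$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:wreath}
Let $s\ge s_0$ and $b=b_++b_-\ge1$, and let $\mu$ have $sb$ boxes. Suppose that $V_\mu$ contains the character of $(S_s)^b$ that is trivial on $b_+$ factors and the sign on the other $b_-$. Then
\[
N_\mu\ge2^{(b-1)/2}\,s!^{\,b}\,b_+!\,b_-!.
\]
\end{lemma}

\begin{proof}
First let $b_-=0$. By (R7), $\mu$ has at most $b$ rows. By Schur-Weyl duality and the hook-content formula \cite{FH}, the $\mu$-isotypic component of $(\mathbb C^b)^{\otimes sb}$ has dimension
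\[
\frac{(sb)!}{N_\mu^2}\prod_{(i,j)\in\mu}(b+j-i)\le b^{sb}.
\]
Compare $\mu$ with the rectangle of $b$ rows of length $s$. Each box of $\mu$ outside the rectangle has a larger value of $j-i$ than each box of the rectangle outside $\mu$. So the product is at least its value for the rectangle, namely $s!^b\prod_{j=1}^{b-1}\binom{s+j}j$. Stirling's formula gives $(sb)!/(b^{sb}s!^b)\ge(3\sqrt s)^{1-b}$. Therefore
\[
\Big(\frac{N_\mu}{s!^b}\Big)^2\ge\prod_{j=1}^{b-1}\frac1{3\sqrt s}\binom{s+j}j.
\]
Now $\binom{s+j}j\ge12\sqrt s\,(j+1)^2$ for all $j\ge1$. This holds for $j=1$ because $s\ge s_0$. Passing from $j$ to $j+1$ multiplies the left side by $1+\frac s{j+1}$ and the right side by at most $1+\frac3{j+1}$. We conclude that $N_\mu\ge2^{b-1}s!^bb!$. The case $b_+=0$ follows by transposing $\mu$.

If $b_+,b_-\ge1$, restrict to $S_{sb_+}\times S_{sb_-}$ and choose a constituent that contains the character. Eq.~\eqref{eq:mono} and the previous cases give $N_\mu\ge2^{b-2}s!^bb_+!b_-!$, which suffices for $b\ge3$. If $b_+=b_-=1$, then $\mu$ is $(s+1,1^{s-1})$ or $(s,1^s)$ by (R7), and $N_\mu=2\,s!^2$.
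\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:3}]
Let the $B_j$ be the maximal sets with $|B_j|\ge s_0$ and $\Alt(B_j)\le L$. The alternating groups of two intersecting sets of size at least three generate the alternating group of their union. So the $B_j$ are disjoint, and $L$ permutes them. For each size $s$ that occurs, let $b_s\ge1$ be the number of $B_j$ of that size and $\Omega_s$ their union. Let $\Omega_0$ be the set of remaining points, and $m=|\Omega_0|$. Then
\[
L\ \le\ K:=\Sym(\Omega_0)\times\prod_s(S_s\wr S_{b_s})\ \le\ \Sym(\Omega_0)\times\prod_s\Sym(\Omega_s)\ \le\ S_n.
\]
Let $\chi$ be the character by which $L$ acts on its stable line. Restrict $V_\lambda$ along this chain, choosing at each stage an irreducible constituent that contains $\chi$. We obtain
\[
V_\nu\otimes\bigotimes_sU_s\ \subseteq\ V_\nu\otimes\bigotimes_sV_{\mu_s}\ \subseteq\ V_\lambda,
\]
where $U_s$ is irreducible for $S_s\wr S_{b_s}$. By \eqref{eq:mono},
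\begin{equation}\label{eq:chain}
\varepsilon N_\lambda\le|L|\le N_\nu\prod_s\frac{s!^{\,b_s}b_s!}{\dim U_s},\qquad N_\nu\prod_sN_{\mu_s}\le N_\lambda.
\end{equation}

The character $\chi$ is trivial on the perfect group $P_0$. Since $P_0$ is normal in $K$, it acts trivially on all of $V_\nu\otimes\bigotimes U_s$. So the restriction of $U_s$ to $(S_s)^{b_s}$ is a sum of one-dimensional characters. If one of them has type $(b_+,b_-)$, all its conjugates occur, and $\dim U_s\ge b_s!/(b_+!b_-!)$. Lemma~\ref{lem:wreath} gives
\[
s!^{\,b_s}b_s!/\dim U_s\le2^{-(b_s-1)/2}N_{\mu_s}.
\]
By \eqref{eq:chain}, $\sum_s(b_s-1)\le2\log_2(1/\varepsilon)$. Hence $\prod_sb_s!=O(1)$.

Next, $L_0=L\cap\Sym(\Omega_0)$ is the kernel of the action of $L$ on $\bigcup_jB_j$. So $|L|\le|L_0||P|\prod_sb_s!\lesssim|L_0||P|$. On the other hand, Lemma~\ref{lem:wreath} and \eqref{eq:chain} give $N_\lambda\ge N_\nu|P|$. Thus $N_\nu\lesssim|L_0|$. The group $L_0$ satisfies the hypothesis of Lemma~\ref{lem:order}. With (R6), we obtain for large $m$
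\[
e^{c\sqrt m}\sqrt{m!}\le N_\nu\lesssim\sqrt{(m+1)!},
\]
which forces $m=O(1)$.

It follows that $[L:L\cap P]\le[K:P]=m!\prod_sb_s!=O(1)$. Since $|P|\le N_\lambda\le|L|/\varepsilon$, we also have $[P:L\cap P]=O(1)$.
\end{proof}

\section{Proof of Proposition \ref{pr:4}}\label{app:D}

We prove both bounds by induction on the number of boxes, starting from the empty diagram. The quantities $M_\lambda$, $N_\lambda$ and $\beta(\lambda)$ are invariant under transposition. Let $\bar\lambda$ be $\lambda$ without its first row. Deleting that row changes no arm or leg of the other boxes.

\emph{Upper bound.} Build $\lambda$ from strips as in (R7), with $\prod_i\alpha_i!=M_\lambda$ and $\alpha_1$ the largest size. After transposing if needed, the first strip is horizontal, so it lies in the first row. For $i\ge2$, let strip $i$ have $\gamma_i$ boxes in that row. Then $\bar\lambda$ is built from strips of sizes $\alpha_i-\gamma_i$, and $\alpha_i!/(\alpha_i-\gamma_i)!\le\alpha_1^{\gamma_i}$. Hence
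\[
M_\lambda\le\alpha_1!\,\alpha_1^{\lambda_1-\alpha_1}M_{\bar\lambda}\le\lambda_1!\,M_{\bar\lambda}.
\]
As $\lambda_1!$ is the product of $a+1$ over the first row,
\[
\frac{M_\lambda}{N_\lambda}\le\frac{M_{\bar\lambda}}{N_{\bar\lambda}}\prod_{\text{first row}}\frac{a+1}h.
\]
Each factor is $1-\ell/h\le e^{-\min(a,\ell)/h}$, which completes the induction.

\emph{Lower bound.} After transposing if needed, $\lambda_1\ge\lambda_1'$. The skew diagram $\lambda/\bar\lambda$ is a horizontal strip of size $\lambda_1$, so $M_\lambda\ge\lambda_1!M_{\bar\lambda}$ by (R7). It remains to show that
\begin{equation}\label{eq:row}
\sum_{\text{first row}}\log\frac h{a+1}\le9\sum_{\text{first row}}\frac{\min(a,\ell)}h.
\end{equation}
A box with $\ell\le a$ satisfies $\log\frac h{a+1}\le\frac\ell{a+1}\le\frac{2\ell}h$. The first box of the row is of this kind.

Consider a maximal run of $r$ consecutive boxes with $\ell>a$. Along the row, $a$ drops by one at each step and $\ell$ never increases. So the box just before the run has $a=\ell=a_0$ for some $a_0\ge r$. The $i$-th box of the run has arm $a_0-i$ and hook length at most $2a_0$. The run contributes to the left side of \eqref{eq:row} at most
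\[
\sum_{i=1}^r\log\frac{2a_0}{a_0-i+1}\le r(1+\log2)\le\frac{7r}4,
\]
because the geometric mean of $a_0,\dots,a_0-r+1$ is at least $(a_0!)^{1/a_0}\ge a_0/e$. Over the run and the box before it, the sum of $\min(a,\ell)/h$ is at least
\[
\sum_{i=0}^{r-1}\frac{a_0-i}{2a_0+1}\ge\frac r4.
\]
Distinct runs have distinct preceding boxes. Each term $\min(a,\ell)/h$ is thus used with total weight at most $2+7$, which proves \eqref{eq:row}. \qed

\end{document}
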